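# Correlation Functions and Ordered Eigenvalues of the Real Doubly Correlated Wishart Model: Exact Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real doubly correlated Wishart model describes data that are correlated in both position and time. Waltner, Wirtz and Guhr expressed its eigenvalue density as a fourfold oscillatory integral. For all dimensions $2\le p\le n$ and arbitrary positive definite correlation matrices, we obtain all $k$-point correlation functions and the distribution of every ordered eigenvalue. They are explicit, everywhere convergent series with factorial bounds on their terms. The coefficients are built from absolutely convergent one- and twofold integrals. Each integral involves only one of the two correlation matrices and no spectral variable. For the density, onefold integrals suffice.

## 1. Introduction

Wishart matrices are the standard null model for the spectrum of a measured correlation matrix. When $p$ quantities are recorded at $n$ times, both the rows and the columns of the data matrix are usually dependent. The doubly correlated Wishart model accounts for this with two correlation matrices $C$ and $D$.

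For complex data, the unitary group integrals can be evaluated, and the density [1, 2] and the extreme eigenvalue distributions [3, 4] are known. For real data with $D=\mathbb 1$, the density is a twofold integral [5], and the smallest eigenvalue was treated in [6]. For real data with general $C$ and $D$, the joint law of all $p$ eigenvalues has a zonal polynomial expansion going back to Khatri [7]. The difficulty is to integrate eigenvalues out of it. Waltner, Wirtz and Guhr [1] used supersymmetry to reduce the density to a fourfold oscillatory integral. They asked for a tractable expression for nondegenerate $C$ and $D$, for the extreme eigenvalue distributions, and for the higher correlation functions.

We answer these three questions with exact series. Theorem 1 gives all correlation functions, Theorem 2 gives every ordered eigenvalue, and Theorem 3 gives the density in terms of onefold non-oscillatory integrals. We first reduce all these quantities to *signed* densities, which are entire functions up to an elementary prefactor. We then expand the signed densities in spherical functions, which separates $C$ from $D$.

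Several ingredients have precedents. The signed one-point density underlies the Euler characteristic approximation for the largest eigenvalue [8, 9]. The continuation in Sec. 4 follows the idea of Ramanujan's master theorem for symmetric cones [10]. The differential equations in Sec. 5 are of Muirhead's type [11] and are derived by integration by parts, as in [12]. Frobenius series for eigenvalue counts in uncorrelated ensembles appear in [13].

Sec. 2 defines the model and Sec. 3 sets up the method. Secs. 4, 5 and 6 treat the correlation functions, the ordered eigenvalues and the density. Each theorem is stated at the end of its derivation.

## 2. Real Doubly Correlated Wishart Model

Let $2\le p\le n$. The case $p>n$ follows by transposition. Let $C$ and $D$ be positive definite of sizes $p$ and $n$, with arbitrary eigenvalue multiplicities. Put
$$A=\tfrac12C^{-1},\quad B=D^{-1},\quad \nu=n-p,\quad \gamma_0=\tfrac{\nu+1}2,\quad L=\|A\|\,\|B\|\Big(1+\frac p{\gamma_0}\Big),$$
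where $\|\cdot\|$ is the operator norm. The real $p\times n$ matrix $W$ has density
$$\pi^{-np/2}(\det A)^{n/2}(\det B)^{p/2}\exp(-\operatorname{tr}AWBW^T).\tag{1}$$
Let $\lambda_1<\dots<\lambda_p$ be the eigenvalues of $WW^T$, with joint density $P(\lambda)$, and let $\mathcal N(x)$ be the number of them below $x$. The correlation function $R_k$ is the density, on $0<x_1<\dots<x_k$, of the mean of $\sum_{i_1<\dots<i_k}\delta_{(\lambda_{i_1},\dots,\lambda_{i_k})}$. The eigenvalue density of [1] is $S_1=R_1/p$.

Angular brackets denote averages, and $O$ is always a Haar orthogonal matrix of the appropriate size. We write $X_{[j]}$ for the upper left $j\times j$ block of $X$, and
$$\Delta(x)=\prod_{i<j}(x_j-x_i),\qquad Z_N(a)=\prod_{j=1}^N\frac{\Gamma(a-\frac{j-1}2)\,\Gamma(\frac j2)}{\sqrt\pi}.$$
The symbol $\int_<$ means integration over positive increasing variables.

We also need the one-sided model with a real parameter $\gamma>0$. For a positive definite $p\times p$ matrix $H$, let $X>0$ have density proportional to $(\det X)^{\gamma-1}e^{-\operatorname{tr}HX}$. Its ordered eigenvalues have density
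$$P_\gamma(\lambda|H)=\frac{(\det H)^\alpha}{Z_p(\alpha)}\,\Delta(\lambda)\prod_j\lambda_j^{\gamma-1}\,\big\langle e^{-\operatorname{tr}\lambda O^THO}\big\rangle,\qquad\alpha=\gamma+\frac{p-1}2.\tag{2}$$
Quantities belonging to this model carry the argument $H$.

## 3. Signed Density Approach

### 3.1. Reduction to Signed Densities

Mark $r$ eigenvalues, and give each unmarked eigenvalue the sign $(-1)^{\text{number of marks above it}}$. The sign of the marking is the product of these signs. Define $T_r$ like $R_r$, but weight each marking by its sign. With $P$ extended symmetrically,
$$T_r(x)=\int_<P(x,y)\prod_{a=1}^r\prod_{j=1}^{p-r}\operatorname{sgn}(y_j-x_a)\,dy,\qquad F_r(x)=\int_{0<x_1<\dots<x_r<x}T_r.\tag{3}$$
We set $F_0=1$, and $T_r=F_r=0$ for $r>p$.

**Lemma 1.** *Put $x_0=0$. Then*
$$R_k(x)=\sum_J2^{|J|}\int T_{k+|J|}(x,y)\prod_{a\in J}\mathbf 1(x_{a-1}<y_a<x_a)\,dy_a.\tag{4}$$
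*The arguments of $T$ are arranged in increasing order. The sum runs over the sets $J\subseteq\{1,\dots,k\}$ such that $k-a+\#\{b\in J:b>a\}$ is even for every $a\in J$. Moreover,*
$$\big\langle z^{\mathcal N(x)}\big\rangle=\sum_{j\ge0}(z^2-1)^j\big[F_{2j}(x)+(z-1)F_{2j+1}(x)\big].\tag{5}$$

*Proof.* Fix the spectrum and $k$ marks $x_1<\dots<x_k$. The right side of (4) allows one extra mark, of weight 2, in $(x_{a-1},x_a)$ exactly when the number of marks above this interval is odd. We must show that the total signed weight is 1.

Sum first over the choices in the lowest interval. They do not affect the signs in higher intervals. If the number of marks above is even, the interval contributes 1. If it is odd and the interval contains $M$ eigenvalues, it contributes $(-1)^M+2\sum_{i=1}^M(-1)^{M-i}=1$. Repeating this upwards proves (4).

For (5), let $M=\mathcal N(x)$ and pair the lowest $M$ eigenvalues as $(1,2),(3,4),\dots$. Markings that split a pair cancel when the mark is moved within the lowest split pair. All other markings have sign $+1$. The signed number of markings is therefore $\binom{\lfloor M/2\rfloor}j$ for $r=2j$ and $\mathbf 1_{M\text{ odd}}\binom{\lfloor M/2\rfloor}j$ for $r=2j+1$. The binomial theorem gives (5). ∎

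Differentiating (5) at $z=1$ gives
$$pS_1(x)=F_1'(x)+2F_2'(x).\tag{6}$$

### 3.2. Spherical Functions

For a positive definite $N\times N$ matrix $X$ and $m\in\mathbb C^N$, with $m_{N+1}=0$, put
$$|X|^m=\prod_{j=1}^N(\det X_{[j]})^{m_j-m_{j+1}},\qquad\phi_m(X)=\big\langle|O^TXO|^m\big\rangle,\qquad\ell_j=m_j-\frac{j-1}2.$$
We call $\ell$ the *coordinates* of $m$, and write $|m|=\sum m_j$. Short indices are padded with zeros. Inside an index, $a^r$ means $r$ entries equal to $a$, and a scalar added to a vector is added to each entry. We use the following standard facts.

**(S1)** [14, Ch. XIV] The function $\phi_m$ is entire and symmetric in $\ell$, and $(\det X)^t\phi_m=\phi_{m+t}$. For every symmetric polynomial $g$ there is a differential operator in $X$ that multiplies each $\phi_m$ by $g(\ell)$. In particular, spherical functions with different multisets of coordinates are linearly independent.

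**(S2)** [14, Ch. XIV] We have $\langle\phi_m(X^{1/2}O^THOX^{1/2})\rangle=\phi_m(X)\phi_m(H)$.

**(S3)** [11, Ch. 7] Let $Y_\mu$ be the zonal polynomials, normalized by $\sum_\mu Y_\mu(X)=e^{\operatorname{tr}X}$. For partitions $\mu$ we have $\phi_\mu=Y_\mu/Y_\mu(\mathbb 1)$, and $\langle e^{\operatorname{tr}XO^THO}\rangle=\sum_\mu Y_\mu(X)\phi_\mu(H)$.

**(S4)** [7], [11, Thm. 7.2.13] Let $P_\zeta$ be the monic zonal polynomial and $(a)_\zeta=\prod_i(a-\frac{i-1}2)_{\zeta_i}$. For $a>\zeta_1+\frac{N-1}2$,
$$\int_<\Delta(y)\prod_{j=1}^Ny_j^{a-\frac{N+1}2}P_\zeta(y^{-1})\big\langle e^{-\operatorname{tr}yO^TXO}\big\rangle dy=\frac{Z_N(a)}{(\det X)^{a}}\,\frac{(-1)^{|\zeta|}P_\zeta(X)}{(\frac{N+1}2-a)_\zeta}.$$

**(S5)** [16, Ch. VI] Let $\tilde P$ denote the monic Jack polynomials of parameter $1/2$, and $\zeta'$ the conjugate partition. Both $P$ and $\tilde P$ have nonnegative coefficients, and
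$$\prod_{a,j}(1+x_ay_j)=\sum_\zeta\tilde P_{\zeta'}(x)P_\zeta(y).$$
Define skew polynomials by $Y_\mu(y,x)=\sum_\tau Y_\tau(y)Y_{\mu/\tau}(x)$. In one variable, $Y_{\mu/\tau}(x)$ vanishes unless $\mu_1\ge\tau_1\ge\mu_2\ge\tau_2\ge\cdots$. In that case, if $\mu$ has at most $p$ parts, it equals $x^{|\mu|-|\tau|}$ times
$$\prod_{1\le i\le j\le p}\frac{\Gamma(\mu_i-\mu_j+g+1)\,\Gamma(\tau_i-\tau_{j+1}+g+1)\,\Gamma(\mu_i-\tau_j+g+\frac12)\,\Gamma(\tau_i-\mu_{j+1}+g+\frac12)}{\Gamma(\tau_i-\tau_j+g+\frac12)\,\Gamma(\mu_i-\mu_{j+1}+g+\frac12)\,\Gamma(\mu_i-\tau_j+g+1)\,\Gamma(\tau_i-\mu_{j+1}+g+1)},\tag{7}$$
where $g=(j-i)/2$. In $r$ variables, $Y_{\mu/\tau}$ is the sum of $\prod_aY_{\mu^a/\mu^{a-1}}(x_a)$ over chains $\tau=\mu^0,\dots,\mu^r=\mu$.

**(S6)** [15], [11, Sec. 7.2] Let $\partial$ be the matrix gradient and $e_j$ the unit vectors. If the $\ell_j$ are distinct, then
$$(\operatorname{tr}X)\,\phi_m=\sum_j\pi_j^+\phi_{m+e_j},\qquad(\operatorname{tr}\partial)\,\phi_m=\sum_j\big(\ell_j+\tfrac{N-1}2\big)\pi_j^-\phi_{m-e_j},$$
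where $\pi_j^\pm=\prod_{i\ne j}\big(1\pm\frac1{2(\ell_j-\ell_i)}\big)$. The operator $\mathcal D$ in $X$ defined by $\mathcal De^{\operatorname{tr}XY}=\operatorname{tr}(XYXY)\,e^{\operatorname{tr}XY}$ multiplies $\phi_m$ by $\sum_jm_j(m_j-j)$.

### 3.3. Separation of the Two Correlation Matrices

Insert the singular value decomposition $W=U\lambda^{1/2}V^T$ into (1). The matrix $V^TBV$ is distributed as $(O^TBO)_{[p]}$, and by definition $\langle\phi_m(V^TBV)\rangle=\phi_{(m,0^\nu)}(B)$. By (S3) and (S2), the angular average of the exponential is $\sum_\mu Y_\mu(-\lambda)\phi_\mu(A)\phi_\mu(B)$. Now set
$$H=A^{1/2}V^TBVA^{1/2},\qquad\varpi=(\det A)^{n/2}(\det B)^{p/2}(\det H)^{-n/2}.$$
By (S2), $\langle\phi_m(H)\rangle=\phi_m(A)\phi_{(m,0^\nu)}(B)$ for all $m\in\mathbb C^p$. Hence
$$P(\lambda)=\langle\varpi P_{\gamma_0}(\lambda|H)\rangle,\qquad\langle\varpi\phi_m(H)\rangle=\phi_m(A)\,\phi_{(m-\nu/2,\,(p/2)^\nu)}(B).\tag{8}$$
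The constant in the first identity is fixed by taking $A$ and $B$ to be identity matrices. Note that $\|H\|\le\|A\|\|B\|$.

Fix $1\le r\le p$ and put
$$q=p-r,\qquad h=\min(r,q),\qquad\bar r=\frac{r+h}2,\qquad\sigma=\gamma+\frac{r-1}2.$$
Let $\Theta$ be the set of vectors $\theta=(\kappa,\eta)$, where $\kappa$ is a partition with $r$ entries and $\eta$ is a partition with $q$ entries, zeros allowed. The index $m(\theta)=(\kappa+\sigma,\eta)$ has coordinates $\ell=\ell^0+\theta$, where
$$\ell_j^0=\gamma+\frac{r-j}2\quad(j\le r),\qquad\ell_j^0=\frac{1-j}2\quad(j>r).$$
Call $\theta$ *thin* if $q\le r$ or $\eta_{r+1}\le r$. A thin $\theta$ is determined by $\kappa$ and the first $r$ rows and columns of $\eta$. So at most $(d+1)^{3r}$ thin vectors have $|\theta|\le d$, whatever $p$ and $n$ are. For thin $\theta$ define
$$\mathcal A_\theta=\phi_{(\kappa+\sigma,\ \eta)}(A),\qquad\mathcal B_\theta=\phi_{(\eta_1-\sigma,\dots,\eta_h-\sigma,\ \kappa+\bar r,\ \bar r^{\,\nu},\ \eta_{h+1},\dots,\eta_q)}(B).\tag{9}$$

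Individual terms of our expansions can have poles at $\gamma_0$, which cancel within each degree. The next lemma carries such sums over to the model (1).

**Lemma 2.** *Let $u_\theta(\gamma)$ be meromorphic near $\gamma_0$, for finitely many thin $\theta$. Suppose that $f(H)=\lim_{\gamma\to\gamma_0}\sum_\theta u_\theta\phi_{m(\theta)}(H)$ exists for every $H>0$. Then*
$$\langle\varpi f(H)\rangle=\lim_{\gamma\to\gamma_0}\sum_\theta u_\theta\mathcal A_\theta\mathcal B_\theta.$$

*Proof.* Put $\Lambda_\gamma g=\sum_\theta u_\theta\,g(\ell^0+\theta)$. Let $\mathcal S$ consist of the points $\ell^0+\theta$ at $\gamma=\gamma_0$ and their permutations. Every Laurent coefficient $\Lambda^{(i)}$ of $\Lambda_\gamma$ at $\gamma_0$ is a finite linear combination of derivatives at points of $\mathcal S$.

By hypothesis, the $\Lambda^{(i)}$ with $i<0$ annihilate $\ell\mapsto\phi_m(H)$ for every $H$. Applying the operators of (S1) and setting $H=\mathbb 1$ shows that they annihilate all symmetric polynomials. By Hermite interpolation and symmetrization, they annihilate every symmetric function holomorphic near $\mathcal S$. Therefore
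$$\lim_{\gamma\to\gamma_0}\Lambda_\gamma g_\gamma=\Lambda^{(0)}g_{\gamma_0}\tag{10}$$
for every holomorphic family $g_\gamma$ of such functions.

Let $g$ be the right side of the second identity in (8), regarded as a function of $\ell$. Derivatives commute with the compact average, so $\langle\varpi f(H)\rangle=\Lambda^{(0)}g$. The $B$ factor of $g$ has coordinates $\ell_j-\nu/2$ for $1\le j\le p$, together with $0,-\frac12,\dots,-\frac{\nu-1}2$. Define $g_\gamma$ by lowering, in this factor only, the $r+h$ largest of the $\ell_j$ by $\gamma-\gamma_0$.

If $q\le r$, all $\ell_j$ are lowered. If $q>r$, thinness gives $\ell_{2r+1}\le0<\ell_r$, and also $\ell_{2r+1}<\ell_{2r}$. So the first $2r$ coordinates are strictly larger than the rest. In both cases $g_\gamma$ is well defined, symmetric and holomorphic near $\mathcal S$. Comparing coordinates with (9) gives $g_\gamma(\ell^0+\theta)=\mathcal A_\theta\mathcal B_\theta$. Now apply (10). ∎

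## 4. Explicit Expressions for the Correlation Functions

### 4.1. Expansion of the Signed Densities

Insert (2) into (3). The signs turn $|\Delta(x,y)|$ into
$$\Delta(x)\Delta(y)\prod_jy_j^r\prod_{a,j}(1-x_a/y_j).$$
Write $\tilde H=O^THO$. Its law is invariant under rotations of the first $q$ coordinates. We may therefore expand the last product by (S5) and integrate over $y$ by (S4), with $N=q$ and $a=s:=\alpha+r/2$. This gives
$$T_r(x|H)=\frac{Z_q(s)}{Z_p(\alpha)}\,\Delta(x)\prod_ax_a^{\gamma-1}\;U(x|H),\tag{11}$$
$$U(x|H)=\Big\langle\frac{(\det H)^\alpha}{(\det\tilde H_{[q]})^{s}}\;e^{-\sum_ax_a\tilde H_{q+a,q+a}}\sum_\zeta\frac{\tilde P_{\zeta'}(x)P_\zeta(\tilde H_{[q]})}{(1-\gamma-r)_\zeta}\Big\rangle.\tag{12}$$
Here $\zeta$ has $q$ entries and $\zeta_1\le r$, so the condition in (S4) holds for all $\gamma>0$.

The function $U$ is entire in $x$, smooth in $H$, and holomorphic in $\operatorname{Re}\gamma>0$. Let $U_d$ be its part of degree $d$ in $x$. For real $\gamma$ we have $|(1-\gamma-r)_\zeta|\ge\gamma^{|\zeta|}$. By (S5), $U$ is then majorized coefficientwise by $U_0\prod_ae^{\|H\|x_a}(1+\|H\|x_a/\gamma)^q$. For $\gamma=\gamma_0$ and $\|H\|\le\|A\|\|B\|$, it follows that
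$$|U_d(x|H)|\le U_0(H)\,\frac{L^d(x_1+\dots+x_r)^d}{d!}.\tag{13}$$

To compute $U_d$, apply (S3) to $X=\operatorname{diag}(y,-x)$ in two ways: to the whole matrix, and to the block $y$ alone. Comparing the coefficients of $Y_{\zeta+M}(y)$, for an integer $M\ge0$, gives
$$\Big\langle(\det\tilde H_{[q]})^M\phi_\zeta(\tilde H_{[q]})\,e^{-\sum_ax_a\tilde H_{q+a,q+a}}\Big\rangle=\sum_\mu Y_{\mu/(\zeta+M)}(-x)\,\phi_\mu(H).\tag{14}$$
Fix the degree in $x$ and let $M$ be large. The partitions that occur are $\mu=(\eta+M,\kappa)$ with $(\kappa,\eta)\in\Theta$ and $\eta\supseteq\zeta$. After the shift by $M$ is removed, the chains in (S5) do not depend on $M$. In (7), the Gamma functions can be paired so that their arguments differ by integers independent of $M$. Hence $Y_{(\eta+M,\kappa)/(\zeta+M)}$ is a rational function of $M$, with poles only in $\frac12\mathbb Z$.

Clear the denominators. The difference of the two sides of (14), in the fixed degree, is then entire in $M$. It is bounded by a polynomial times $e^{\mathrm{const}\,|\operatorname{Re}M|}$ and vanishes at all large integers. By Carlson's theorem it vanishes identically, so we may put $M=-s$. By (S1), $(\det H)^\alpha\phi_{(\eta-s,\kappa)}=\phi_{m(\theta)}$. We obtain the following identity, meromorphic in $\gamma$:
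$$U_d(x|H)=\sum_{|\theta|=d}\psi_\theta(x)\,\phi_{m(\theta)}(H),\tag{15}$$
$$\psi_\theta(x)=\sum_{\zeta\subseteq\eta,\ \zeta_1\le r}\frac{P_\zeta(\mathbb 1_q)\,\tilde P_{\zeta'}(x)}{(1-\gamma-r)_\zeta}\;Y_{(\eta+M,\kappa)/(\zeta+M)}(-x)\Big|_{M=-s}.\tag{16}$$
The polynomials $\psi_\theta$ do not depend on the correlation matrices.

A skew polynomial $Y_{\mu/\tau}$ in $r$ variables vanishes unless $\mu_{r+1}\le\tau_1$. So $\psi_\theta=0$ unless $\theta$ is thin. The left side of (15) is continuous at $\gamma_0$, and Lemma 2 applies. Together with (8) and (13), this proves the first result.

**Theorem 1.** *Let $2\le p\le n$, let $C$ and $D$ be positive definite, and let $1\le r\le p$. For all $0<x_1<\dots<x_r$,*
$$T_r(x)=\frac{Z_{p-r}(\frac{n+r}2)}{Z_p(\frac n2)}\,\Delta(x)\prod_ax_a^{\frac{\nu-1}2}\sum_{d=0}^\infty\ \lim_{\gamma\to\gamma_0}\sum_{\theta\ \mathrm{thin},\ |\theta|=d}\psi_\theta(x)\,\mathcal A_\theta\mathcal B_\theta.\tag{17}$$
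*The modulus of the term $d$ is at most $L^d(x_1+\dots+x_r)^d/d!$ times the term $d=0$. Every correlation function $R_k$ is given by (4) in terms of the series (17) with $k\le r\le2k$.*

The integrations in (4) may be done term by term, and then involve only powers of the $y_a$. Each limit in (17) is the constant Laurent coefficient of a finite sum.

### 4.2. Evaluation of the Coefficients

Let $X$ be positive definite with eigenvalues $z_1,\dots,z_N$. Let $G$ be an $N\times N$ matrix of independent centered Gaussians of variance $\frac12$, and put $\Sigma=G^TXG$. The QR decomposition of $G$ gives, when all $\ell_j>-N/2$,
$$\big\langle|\Sigma|^m\big\rangle=\phi_m(X)\prod_{j=1}^N\frac{\Gamma(\ell_j+\frac N2)}{\Gamma(\frac{N-j+1}2)}.\tag{18}$$

**Lemma 3.** *Let $\theta$ be thin and let $\gamma$ be real with $|\gamma-\gamma_0|<\frac12$. Up to Gamma factors and a power of the determinant, each of $\mathcal A_\theta$ and $\mathcal B_\theta$ is a polynomial in the eigenvalues $z_a$ of its matrix and in finitely many convergent integrals*
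$$\int_0^\infty f_1(y)\,dy,\qquad\iint_{0<y<y'}f_1(y)f_2(y')\,dy\,dy'.$$
*Here $f_1$ and $f_2$ have the form $y^b\prod_a(1+yz_a)^{-1/2-k_a}$, with $b$ real and integers $k_a\ge0$.*

*Proof.* Both indices in (9) have the form $m=\mu-(t^{r'})$, where $\mu$ is a partition, $r'\le r$ and $t>\frac{r'-1}2$. For $\mathcal B_\theta$ this uses thinness, and if $\bar r$ is not an integer we first multiply by $(\det B)^{1/2}$. All coordinates exceed $-N/2$. If $r'=0$, then $\phi_m$ is a polynomial.

Otherwise write $|\Sigma|^m=|\Sigma|^\mu(\det\Sigma_{[r']})^{-t}$ in (18). Represent the last factor by (S4) with $\zeta=0$, and absorb the rotation into $G$. This replaces $|\Sigma|^\mu$ by a polynomial in $G$ that is still divisible by $(\det\Sigma_{[r']})^{\mu_{r'}}$.

Take $X$ diagonal. Gaussian integration of each monomial gives a multiple of
$$\prod_{j\le r'}\prod_a(1+y_jz_a)^{-1/2-k_{aj}},\qquad\sum_ak_{aj}\ge\mu_{r'}.$$
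The total is symmetric in $y$, so we may symmetrize each product. After multiplication by $\Delta(y)\prod_jy_j^{t-(r'+1)/2}$, we obtain a finite sum of determinants $\det[f_i(y_j)]$ with $f_i$ of the stated form. Each $f_i$ is integrable at zero because $t>\frac{r'-1}2$, and at infinity because $\ell_{r'}>-N/2$. De Bruijn's formula [17] expresses $\int_<\det[f_i(y_j)]\,dy$ as a Pfaffian of one- and twofold integrals of the $f_i$. ∎

The exponents $b$ depend affinely on $\gamma$. The limits in (17) therefore only insert powers of logarithms into these integrals.

## 5. Ordered Eigenvalues

By (5), it suffices to find the $F_r$. We show that the integral of (16) collapses to a single product.

Let $\gamma>2$ be irrational. Put $\Psi(H)=(\det H)^{-\alpha}F_r(1|H)$ and $\Phi_\theta=\phi_{m(\theta)-\alpha}$. The $\Phi_\theta$ are linearly independent by (S1). Integrating (11) and using (15) gives
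$$\Psi=\sum_d\sum_{|\theta|=d}v_\theta\Phi_\theta,$$
with coefficients $v_\theta$ independent of $H$. Selberg's integral and the duplication formula give
$$v_0=b_r(\gamma):=2^{r(2\gamma+r-1)}\prod_{j=0}^{r-1}\frac{j!\;\Gamma(\gamma+\frac{p+j}2)}{\Gamma(2\gamma+r+j)\,\Gamma(\frac{p-j}2)}.\tag{19}$$

### 5.1. Two Differential Equations

Up to a constant, $\Psi=\int f_0\,dX$ over symmetric matrices, where
$$f_\delta(X)=\chi(X)\,|\det X|^{\gamma-1}\,|\det(\mathbb 1-X)|^\delta\,e^{-\operatorname{tr}HX}.$$
Here $\chi$ vanishes unless $X>0$, and then depends only on the number of eigenvalues below 1.

For symmetric $K$, consider the vector field $\xi=\frac12(KX+XK)-XKX$. Its divergence is $\frac{p+1}2\operatorname{tr}K-(p+1)\operatorname{tr}KX$. The derivatives of $\ln\det X$ and $\ln|\det(\mathbb 1-X)|$ along $\xi$ are $\operatorname{tr}K-\operatorname{tr}KX$ and $-\operatorname{tr}KX$. For $\delta>1$, the function $f_\delta$ is $C^1$ and decays rapidly, so $\int\operatorname{div}(f_\delta\xi)\,dX=0$. This reads
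$$\int f_\delta\,\big[\alpha\operatorname{tr}K-(p+\gamma+\delta)\operatorname{tr}KX-\operatorname{tr}H\xi\big]dX=0.$$
The identity extends to $\delta>0$ by analyticity and to $\delta=0$ by continuity.

Let $\mathcal E=\operatorname{tr}H\partial$, with all operators acting on $H$. The choices $K=H$ and $K=\mathbb 1$ give
$$(\mathcal G+\mathcal R)\Psi=0,\qquad(\mathcal E+p\alpha+\mathcal L)\Psi=0,\tag{20}$$
where
$$\mathcal G=\mathcal D+(p+\gamma)\mathcal E,\qquad\mathcal R=\operatorname{tr}H^2\partial+\alpha\operatorname{tr}H,\qquad\mathcal L=\operatorname{tr}H\partial^2+(p+\gamma)\operatorname{tr}\partial.$$
By (11) and (12), $t^{-r\sigma}F_r(1|tH)$ is smooth in $(t,H)$ up to $t=0$. So (20) holds degree by degree.

### 5.2. Solution of the Recursions

We have $2\operatorname{tr}H^2\partial=[\mathcal D,\operatorname{tr}H]$ and $2\operatorname{tr}H\partial^2=[\operatorname{tr}\partial,\mathcal D]$. With $\ell=\ell^0+\theta$, fact (S6) therefore gives
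$$\mathcal R\Phi_\theta=\sum_j\rho_j^+(\theta)\Phi_{\theta+e_j},\qquad\rho_j^+=\ell_j\pi_j^+,$$
$$\mathcal L\Phi_\theta=\sum_j\rho_j^-(\theta)\Phi_{\theta-e_j},\qquad\rho_j^-=\big(\ell_j+\tfrac{p-1}2\big)(\ell_j-\gamma)\pi_j^-,$$
$$\mathcal G\Phi_\theta=\omega(\theta)\Phi_\theta,\qquad\omega(\theta+e_j)-\omega(\theta)=2\ell_j+1-\gamma.$$
The coefficient $\rho_j^+(\theta)$ vanishes if $\theta+e_j\notin\Theta$. Since $\gamma$ is irrational, $\rho_j^-(\theta)$ vanishes exactly when $\theta-e_j\notin\Theta$.

At $H=\mathbb 1$, the operator $\mathcal R$ has the same coefficients as $\mathcal E+p\alpha$, and $\mathcal L$ has the same coefficients as $\mathcal G$. Evaluating there gives
$$\sum_j\rho_j^+(\theta)=|m(\theta)|,\qquad\sum_j\rho_j^-(\theta)=\omega(\theta).\tag{21}$$
With sums restricted to neighbours in $\Theta$, Eq. (20) yields
$$\omega(\theta)v_\theta+\sum_j\rho_j^+(\theta-e_j)v_{\theta-e_j}=0,\qquad|m(\theta)|\,v_\theta+\sum_j\rho_j^-(\theta+e_j)v_{\theta+e_j}=0.\tag{22}$$

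Define
$$w_\theta=\frac{\Delta(\ell^0+\theta)}{\Delta(\ell^0)}\prod_{j=1}^p\frac{(\ell_j^0)_{\theta_j}}{(\ell_j^0+\frac{p+1}2)_{\theta_j}\,(\ell_j^0+1-\gamma)_{\theta_j}}.\tag{23}$$
Direct substitution shows that $\rho_j^-(\theta+e_j)w_{\theta+e_j}=\rho_j^+(\theta)w_\theta$. By (21), $(-1)^{|\theta|}w_\theta$ solves both recursions (22).

It remains to show that a solution with $v_0=0$ vanishes. Otherwise take $v_\theta\ne0$ with $|\theta|=d$ minimal, and choose $j$ with $\theta'=\theta-e_j\in\Theta$. By the first recursion, every nonzero coefficient of degree $d$ lies at a zero of $\omega$. The numbers $\omega(\theta'+e_i)$ are distinct, because the coordinates of $\theta'$ are distinct. The second recursion at $\theta'$ therefore reduces to $\rho_j^-(\theta)v_\theta=0$, a contradiction.

Hence $v_\theta=b_r(\gamma)(-1)^{|\theta|}w_\theta$. The factor $(\ell_j^0)_{\theta_j}$, taken at the first odd $j>r$, shows that $w_\theta=0$ unless
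$$\eta_1\le\frac r2\quad(r\text{ even}),\qquad\eta_2\le\frac{r+1}2\quad(r\text{ odd}).\tag{24}$$
Such $\theta$ are thin. Each homogeneous term of $F_r(x|H)=F_r(1|xH)$ is holomorphic in $\operatorname{Re}\gamma>0$. The formula for that term thus extends from irrational $\gamma>2$ and has a limit at $\gamma_0$. Lemma 2, together with (8) and (13), gives the second result.

**Theorem 2.** *Let $2\le p\le n$, let $C$ and $D$ be positive definite, and let $1\le r\le p$. For all $x>0$,*
$$F_r(x)=b_r(\gamma_0)\,x^{r(\nu+r)/2}\sum_{d=0}^\infty(-x)^d\lim_{\gamma\to\gamma_0}\sum_{|\theta|=d}w_\theta\,\mathcal A_\theta\mathcal B_\theta,\tag{25}$$
*where $\theta\in\Theta$ satisfies (24). The modulus of the term $d$ is at most $(rLx)^d/d!$ times the term $d=0$. For each $j$, the probability $\Pr(\lambda_j>x)$ is the sum of the coefficients of $1,z,\dots,z^{j-1}$ in (5). In particular,*
$$\Pr(\lambda_1>x)=\sum_{r=0}^p(-1)^{r(r+1)/2}F_r(x),\qquad\Pr(\lambda_p\le x)=F_p(x).$$

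## 6. Explicit Expression for the Density

### 6.1. Onefold Integrals

Let $X$ be positive definite with eigenvalues $z_1,\dots,z_N$, and let $0\le c\le N-2$. Write $E_c(z^{\widehat{ab}})$ for the elementary symmetric function with $z_a$ and $z_b$ omitted. Put
$$Q_c(t_1,t_2)=\frac1{\prod_a\sqrt{(1+t_1z_a)(1+t_2z_a)}}\sum_{a\ne b}\frac{z_az_b\,E_c(z^{\widehat{ab}})}{(1+t_1z_a)(1+t_2z_b)},\qquad\mathcal W=\partial_1\partial_2-\frac{\partial_1-\partial_2}{2(t_1-t_2)}.$$
For an integer $i\ge0$ and real $u>-N/2$, choose an integer $M\ge0$ with $M+i+1>u$ and define
$$I_c(u,i+\tfrac12|X)=\frac1{\Gamma(M+i+1-u)}\int_0^\infty t^{M+i-u}\big[(-\partial_1)^M\mathcal W^iQ_c\big](t,0)\,dt.\tag{26}$$
For $c=0$ we also allow $i=-1$, with $\mathcal W^{-1}Q_0:=4\prod_a[(1+t_1z_a)(1+t_2z_a)]^{-1/2}$.

We claim that, for $v=i+\frac12$,
$$\phi_{(u,\,v+1/2,\,1^c)}(X)=\frac{\sqrt\pi\;c!\,(N-c-2)!}{2^N\,\Gamma(u+\frac N2)\,\Gamma(v+\frac N2)}\;I_c(u,v|X).\tag{27}$$
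For this index, $|\Sigma|^m=\Sigma_{11}^{u-i-1}(\det\Sigma_{[2]})^i\det\Sigma_{[c+2]}$. Take $X$ diagonal. By the Cauchy–Binet formula, the mean of $\det\Sigma_{[c+2]}$ given the first two columns of $G$ is
$$c!\,2^{-c}\sum_{a<b}z_az_bE_c(z^{\widehat{ab}})\,(G_{a1}G_{b2}-G_{b1}G_{a2})^2.$$
For a $2\times2$ matrix $T\ge0$ with eigenvalues $t_1,t_2$, it follows that
$$\big\langle\det\Sigma_{[c+2]}\;e^{-\operatorname{tr}T\Sigma_{[2]}}\big\rangle=c!\,2^{-c-2}Q_c(t_1,t_2).$$
Inserting a factor $\det\Sigma_{[2]}$ amounts to applying $\det\partial_T$, which acts on functions of the eigenvalues as $\mathcal W$. Inserting $\Sigma_{11}$ at diagonal $T$ amounts to applying $-\partial_1$. Euler's integral for $\Sigma_{11}^{-(M+i+1-u)}$ and Tonelli's theorem now give $\langle|\Sigma|^m\rangle=c!\,2^{-c-2}I_c$. The same holds for $i=-1$, $c=0$, by our convention. Eq. (18) then yields (27).

The argument also shows that (26) converges, has a positive integrand, and does not depend on $M$. The left side of (27) is symmetric in $u$ and $v$ by (S1), so we may consistently set $I_c(v,u|X)=I_c(u,v|X)$.

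### 6.2. The Series

By (6) and (24), only two families of indices contribute. In both, $0\le c\le p-2$ and $m(\theta)=(u,v+\frac12,1^c)$.

- For $r=1$: $\kappa=(j)$ and $\eta=(i+1,1^c)$, so $(u,v)=(\gamma+j,\,i+\frac12)$. The empty $\eta$ corresponds to $i=-1$, $c=0$.
- For $r=2$: $\kappa=(i,j)$ with $i\ge j$, and $\eta=(1^c)$, so $(u,v)=(\gamma+i+\frac12,\,\gamma+j)$. These terms have no pole at $\gamma_0$.

Comparing coordinates shows that $\mathcal B_\theta$ is (27) with $N=n$ and with $(u,v,c)$ replaced by $(u+\frac12-\gamma,\,v+\frac12-\gamma,\,\nu+c)$. For $r=1$ this holds for all $\gamma$ near $\gamma_0$. For $r=2$ it holds at $\gamma_0$, which is all we need.

Define, taking the value of $g_0(-\frac12)$ by continuity,
$$g_c(u)=\frac1{\Gamma(u+\frac p2)\,\Gamma(u+\frac12)\,\Gamma(u+1-\gamma)\,(2u+c)(2u+c+1)}.$$
We evaluate (23) from the following factors.

- The Vandermonde factors linking $u$ to the coordinates $3,\dots,p$ give $2^{2-p}(2u)_p/[(2u+c)(2u+c+1)]$, up to a constant sign. The same holds for $v$.
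- The Vandermonde ratio among the coordinates $3,\dots,p$ is $\frac1{c+1}\binom{p-2}c\binom{p-1}c$.
- The Pochhammer symbols with $j\ge3$ give $2^c(c+1)!\,(p-1-c)!/[(p-1)!\,(2\gamma)_c]$.

Using $(2u)_p\,\Gamma(u)/\Gamma(u+\frac{p+1}2)=2^p\,\Gamma(u+\frac p2)/\Gamma(u+\frac12)$, we find $w_\theta=\Omega_c(u,v)/\Omega_0(\ell_1^0,\ell_2^0)$, where
$$\Omega_c(u,v)=\binom{p-2}c\frac{2^c}{(2\gamma)_c}\,(u-v)\,\Gamma(u+\tfrac p2)^2\,\Gamma(v+\tfrac p2)^2\,g_c(u)g_c(v).$$
The duplication and reflection formulas give
$$\frac{b_2(\gamma)}{\Omega_0(\gamma+\frac12,\gamma)}=-\cos\pi\gamma\;\frac{b_1(\gamma)}{\Omega_0(\gamma,-\frac12)}=\frac{2^{2\gamma+p}\sqrt\pi}{\Gamma(2\gamma)\,(p-2)!}.$$
Now put
$$\mathcal T_c(u,v)=\frac{\pi^{3/2}(p-2-c)!}{2^{p-1-c}}\,(u-v)\,g_c(u)g_c(v)\,I_c(u,v|A)\,I_{\nu+c}(u+\tfrac12-\gamma,\,v+\tfrac12-\gamma|B).\tag{28}$$
By (27), $b_r(\gamma)w_\theta\mathcal A_\theta\mathcal B_\theta$ equals $\mathcal T_c$ for $r=2$ at $\gamma_0$. For $r=1$ it equals $-\beta\,\mathcal T_c/\cos\pi\gamma$, where, with $\epsilon=\gamma-\gamma_0$,
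$$\beta=\frac{4^\epsilon(\nu+c)!}{\Gamma(2\gamma+c)}\,\frac{\Gamma(u+\frac p2)\,\Gamma(v+\frac p2)}{\Gamma(u+\frac p2-\epsilon)\,\Gamma(v+\frac p2-\epsilon)}=1+O(\epsilon).$$

The factor $\beta$ can be dropped in the limit. This is clear for odd $\nu$, since then $\cos\pi\gamma_0=\pm1$. For even $\nu$, the quotient $(\beta-1)/\cos\pi\gamma$ tends to a function symmetric in $u$ and $v$. At $\gamma_0$, the terms with $v<\gamma_0$ vanish because $g_c(v)=0$. The remaining terms of a given degree cancel under $u\leftrightarrow v$, because $\mathcal T_c$ is antisymmetric. This proves the third result.

**Theorem 3.** *Let $2\le p\le n$, and let $C$ and $D$ be positive definite. For all $x>0$,*
$$S_1(x)=\frac1p\sum_{d=0}^\infty(-x)^d\Big[\big(d+\tfrac{\nu+1}2\big)\,a_d\,x^{\frac{\nu-1}2}+2(d+\nu+2)\,a_d'\,x^{\nu+1}\Big],\tag{29}$$
*where, with $i,j\ge0$ and $0\le c\le p-2$,*
$$a_d=-\lim_{\gamma\to\gamma_0}\frac1{\cos\pi\gamma}\Big[\mathcal T_0(\gamma+d,-\tfrac12)+\sum_{i+j+c=d-1}\mathcal T_c(\gamma+j,\,i+\tfrac12)\Big],$$
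$$a_d'=\sum_{i+j+c=d,\ i\ge j}\mathcal T_c(\gamma+i+\tfrac12,\,\gamma+j)\Big|_{\gamma=\gamma_0}.$$
*The coefficients satisfy $|a_d|\le a_0L^d/d!$ and $|a_d'|\le a_0'(2L)^d/d!$.*

For odd $\nu$ the limit is a substitution. For even $\nu$ it is one application of l'Hôpital's rule, which inserts at most one factor $\ln t$ into (26).

### 6.3. Comparison with Previous Results

In Eqs. (40)–(43) of [1], a fourfold integral with oscillating exponential and Bessel factors couples $C$, $D$ and $x$. It is reduced there to a twofold integral only for twofold degenerate spectra. In (29), every integral is onefold and independent of $x$, and no degeneracy is assumed. Apart from the possible logarithm, each integrand is positive: it is a power of $t$ times a rational function, divided by $\sqrt{\det(\mathbb 1+tA)}$ or $\sqrt{\det(\mathbb 1+tB)}$. The coefficients of order $d$ have $O(p(d+1))$ terms.

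Some integration is intrinsic to the problem. For $p=n=2$, Eq. (25) gives $a_0=\sqrt\pi\,\phi_{(1/2)}(A)\,\phi_{(1/2)}(B)$, a product of two complete elliptic integrals.

For $r=p$, Eq. (25) is the zonal series obtained by integrating the joint density term by term, as in [7, 11]. The cases $r<p$ are the ones that need the methods above.

As a check, take $p=3$, $n=4$ and identity matrices $A$ and $B$. Direct integration gives $T_1\propto e^{-x}(1-2x+\frac23x^2)$, so $F_1\propto x(1-\frac32x+\frac{19}{18}x^2-\cdots)$. The four weights (23) of degree two are $\frac7{18}$, $1$, $-\frac49$ and $\frac19$, and their sum is $\frac{19}{18}$.

## 7. Conclusions

For arbitrary positive definite $C$ and $D$ and $2\le p\le n$, we have expressed every correlation function and every ordered eigenvalue distribution of the real doubly correlated Wishart model as an everywhere convergent series. The coefficients require at most twofold integrals, and only onefold integrals for the density. The $k$-point function needs signed densities of order at most $2k$, whereas the smallest eigenvalue uses all orders up to $p$.

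The results are infinite series, and we have not studied a numerical implementation. The factorial bounds control the truncation error. For large $Lx$ they allow substantial cancellation, so higher working precision may be needed. The limit of large $p$ and $n$ is not treated here. The factorized form of (25) may be a useful starting point for it at the hard edge.
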